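# Enumerating Coverage-Based Prime Implicant Explanations for a Bounded Number of Read-k Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a tree-based model may have exponentially many coverage-based prime implicant explanations. One of them can be derived greedily, but for unrestricted decision trees, listing them all is as hard as hypergraph dualization. We ask whether this difficulty comes from testing the same *attribute* many times or from testing the same *Boolean condition* many times. We show that, for a fixed number of trees, it requires repeated conditions. Consider a model $f$ with $m$ trees in which each condition labels at most $k$ nodes in total, together with the usual domain theory linking its conditions. We present an algorithm that produces its first $N$ minimal explanations in time $(N|f|)^{O(m\log(k+1))}$, however many conditions each attribute has. A variant runs in time $N^{m+1}|f|^{O(k^2m)}$. Both bounds hold for every Krom theory that entails no literal and no equivalence between distinct literals. In contrast, under the Exponential Time Hypothesis, explanations made of attributes cannot be listed in output-polynomial time even when $m=k=1$.

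## 1 Introduction

Formal explanations of a classifier come with a guarantee: every instance to which the explanation applies receives the same class as the instance explained. A prediction usually has many such explanations. The one returned by an algorithm reflects arbitrary choices made during the search, so a user may want to see the others, or to know that none is left.

We consider *coverage-based prime implicant explanations* (CPI-Xps) [Cooper and Amgoud, 2023], the sufficient reasons that are as general as a domain theory permits. [Audemard *et al.*, 2026] study them for tree-based models. They distinguish the primitive attributes from the Boolean conditions that the trees test, and they compute one CPI-Xp greedily by exploiting the theory that links those conditions. Enumeration was left open by Cooper and Amgoud. [Amadori *et al.*, 2026] enumerate the CPI-Xps of tree ensembles using an NP oracle, and prove that deciding whether a list of them is complete is coNP-complete.

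Enumeration is difficult even for a single decision tree, since it includes the enumeration of the minimal transversals of a hypergraph [de Colnet and Marquis, 2022]. Under the Exponential Time Hypothesis (ETH), that problem has no output-polynomial algorithm [Kobayashi *et al.*, 2026]. The general upper bounds come from dualization over products of chains and over distributive lattices, and they are quasi-polynomial [Boros *et al.*, 2002; Elbassioni, 2022].

However, the hard trees test the same Boolean attribute at many nodes. With numerical data, an attribute may occur all over a tree while each of its thresholds occurs once. This happens almost surely when thresholds are drawn from a continuous distribution, as in [Geurts *et al.*, 2006]. The distinction between attributes and conditions thus raises a question that, as far as we know, has not been considered: *which of the two kinds of repetition makes explanations hard to list?*

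In this paper, we *show that CPI-Xps can be enumerated in incremental polynomial time when the number $m$ of trees and the number $k$ of nodes per condition are bounded*. No bound is placed on the depth, on the number of attributes, or on the number of thresholds per attribute. The result holds for the domain theory of a tree-based model and, more generally, for the reduced Krom theories defined below. The exponent of the running time is $O(m\log(k+1))$. For a single tree and fixed $k$, a variant takes time quadratic in the number of explanations produced. For explanations made of attributes, the answer is the opposite: repeating attributes is enough to make enumeration hard.

Section 2 fixes the notation. Section 3 presents the algorithm and its analysis, and compares it with earlier work. Section 4 shows what happens when the assumptions are dropped. Proofs are given in the appendix.

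## 2 Formal Preliminaries

**Tree-based models and domain theories.** Let $\mathcal B$ be a set of $n\ge1$ Boolean conditions. A *tree-based model* $f$ consists of $m$ binary trees whose internal nodes are labelled by the conditions of $\mathcal B$. The two edges leaving a node labelled $B$ carry the literals $B$ and $\neg B$. The class of an instance is a polynomial-time function of the $m$ leaves it reaches. This covers decision trees ($m=1$), random forests and boosted trees. The size $|f|$ is at least the number of nodes.

We say that $f$ is *read-$k$* if every condition labels at most $k$ nodes, counted over all its trees. The conditions $A>20$ and $A>30$ are distinct.

A *domain theory* $\Sigma$ is a formula over $\mathcal B$ whose models are the feasible instances. We write $\alpha\models_\Sigma\beta$ for $\Sigma\wedge\alpha\models\beta$. The theory $\Sigma^f$ of [Audemard *et al.*, 2026] consists of a chain of implications for each numerical attribute and of pairwise exclusions for each categorical one.

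Throughout, $\Sigma$ is a *reduced Krom theory*: a set of binary clauses that entails no literal and no equivalence between distinct literals. The theory $\Sigma^f$ is of this kind. Implications across attributes are also allowed.

**Explanations.** Fix a model $\boldsymbol x$ of $\Sigma$, and let $L$ be the set of the $n$ literals that are true in $\boldsymbol x$. Subsets of $L$ are read as terms.

**Definition 1.** *A term $t\subseteq L$ is an* explanation *(wAXpc) if every model of $\Sigma\wedge t$ has class $f(\boldsymbol x)$. An explanation $t$ is a* CPI-Xp *if every explanation $t'$ with $t\models_\Sigma t'$ also satisfies $t'\models_\Sigma t$. A CPI-Xp is an* mCPI-Xp *if none of its proper subsets is a CPI-Xp.*

**Example 1.** *A loan is granted or refused according to the applicant's debt $A_1$ and expenses $A_2$, by the following tree:*

- *if $A_1\le10$, grant;*
- *otherwise, if $A_1\le20$, grant exactly when $A_2\le30$;*
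- *otherwise, if $A_1\le30$, grant exactly when $A_2\le20$;*
- *otherwise, grant exactly when $A_2\le10$.*

*Each attribute is tested three times, but the tree is read-1. Write $a_i$ for $A_1\le10i$ and $b_i$ for $A_2\le10i$. The instance $(5,5)$ has four mCPI-Xps: $\{a_1\}$, $\{a_2,b_3\}$, $\{a_3,b_2\}$ and $\{b_1\}$. The greedy algorithm of [Audemard et al., 2026] generalises one attribute fully before moving to the next. It finds the first or the last of these explanations, and no ordering of the attributes yields the other two.*

**Enumeration.** An algorithm *enumerates within time $T(N)$* if, for every $N\ge1$, after $T(N)$ steps it has either output $N$ distinct solutions or output all solutions and halted. It is *incremental polynomial* if $T$ is polynomial in $N$ and in the input size. It is *output-polynomial* if its total time is polynomial in the input size and the number of solutions, which is a weaker requirement.

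A family $\mathcal H$ of sets *shatters* a set $S$ if every subset of $S$ has the form $h\cap S$ with $h\in\mathcal H$. The *VC-dimension* of $\mathcal H$ is the largest size of a shattered set.

## 3 Enumerating CPI-Xps

We first describe CPI-Xps combinatorially. For $\ell,\ell'\in L$, write $\ell\preceq\ell'$ when $\ell\models_\Sigma\ell'$. Since $\Sigma$ is a reduced Krom theory, this is a partial order, computable in polynomial time. For $S\subseteq L$, let ${\uparrow}S$ (resp. ${\downarrow}S$) be the set of literals of $L$ that lie above (resp. below) a member of $S$, including $S$ itself.

**Definition 2.** *A term $t\subseteq L$ is* closed *if $t={\uparrow}t$. The* border *$\partial t$ of a closed term $t$ is the set of $\preceq$-maximal elements of $L\setminus t$.*

Thus $t\cup\{\ell\}$ is closed for every $\ell\in\partial t$, and $L\setminus t={\downarrow}\partial t$.

**Definition 3.** *For $\ell\in L$, an* $\ell$-edge *is an edge carrying $\neg\ell$. For a path or a tuple of paths $\pi$, the* conflict set *$V(\pi)$ consists of the literals $\ell\in L$ such that $\pi$ contains an $\ell$-edge. A* counterpath *is a tuple of root-to-leaf paths, one per tree, that is followed by some model of $\Sigma$ whose class differs from $f(\boldsymbol x)$. The family of the conflict sets of the counterpaths is denoted by $\mathcal H$.*

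There are at most $|f|^m$ tuples of paths, and each can be checked by solving a 2-SAT instance. Hence $\mathcal H$ can be computed in time $|f|^{m+O(1)}$.

**Proposition 1.** *A closed term is an explanation if and only if it meets every member of $\mathcal H$. Let $\mathcal C$ be the set of inclusion-minimal closed explanations. A term $t$ is a CPI-Xp if and only if ${\uparrow}t\in\mathcal C$. The mCPI-Xps are the sets of $\preceq$-minimal elements of the members of $\mathcal C$.*

It therefore suffices to enumerate $\mathcal C$. Our algorithm starts from a set of terms called seeds, and then combines the explanations it has already found.

**Definition 4.** *Let $G\subseteq\mathcal C$. An* $(r,s)$-crossover *of $G$ is a term*
$$(t_1\cup\dots\cup t_q\cup{\uparrow}J)\setminus\{\ell_1,\dots,\ell_q\},$$
*where $0\le q\le r$, $\ell_i\in t_i\in G$ for each $i$, and $J\subseteq L$ has at most $s$ elements. The terms $t_i$ are its* parents.

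The function **imp** tests whether a closed term meets every member of $\mathcal H$. The function **gen** takes a closed explanation and deletes literals one at a time for as long as the result remains a closed explanation. It is the greedy step of [Audemard *et al.*, 2026], applied from an arbitrary starting point.

**Algorithm 1: CPI-Xp-ENUM**

**Require:** $f$, $\Sigma$, $\boldsymbol x$, a set $\mathcal S$ of closed terms (the seeds), and integers $r,s$.

```
G ← ∅
Q ← S ∪ {the (r,s)-crossovers with no parent}
while Q ≠ ∅ do
    remove a term c from Q
    if c is closed and imp(c) then
        t ← gen(c)
        if t ∉ G then
            output the minimal literals of t
            G ← G ∪ {t}
            add to Q the (r,s)-crossovers of G having t as a parent
```

**Example 2** (Example 1 continued)**.** *Here $\mathcal H$ consists of $\{a_1,b_3\}$, $\{a_1,a_2,b_2\}$ and $\{a_1,a_2,a_3,b_1\}$. Suppose that ${\uparrow}\{a_1\}$ and ${\uparrow}\{b_1\}$ have been found. Taking their union and dropping $a_1$ and $b_1$ gives the explanation $\{a_2,a_3,b_2,b_3\}$. If* **gen** *deletes $a_2$, it returns ${\uparrow}\{a_3,b_2\}$. Crossing this term with ${\uparrow}\{a_1\}$ and dropping $b_2$ and $a_1$ gives the remaining member ${\uparrow}\{a_2,b_3\}$ of $\mathcal C$.*

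Whether the algorithm finds every explanation depends on the following notion.

**Definition 5.** *Let $Z,O\subseteq L$ be disjoint. An* obstruction *for $(Z,O)$ is a pair $(I,J)$ with $I\subseteq Z$ and $J\subseteq O$ such that no $h\in\mathcal H$ contains $I$ and is disjoint from $J$. Its* size *is $|I|+|J|$. An obstruction for a closed term $t$ is an obstruction for $(\partial t,t)$.*

**Proposition 2.** *Suppose that every closed term outside $\mathcal S$ has an obstruction $(I,J)$ with $|I|\le r$ and $|J|\le s$. Then* **CPI-Xp-ENUM** *enumerates the mCPI-Xps within time*
$$\big(|\mathcal S|+N^r(n+1)^{r+s}\big)\,|f|^{m+O(1)}.$$

The terms without a small obstruction must therefore be supplied as seeds.

**Definition 6.** *A* $d$-seed *is a closed term that has no obstruction of size at most $d$.*

The main step is to show that such terms are few.

**Proposition 3.** *There is an absolute constant $\gamma$ with the following property. If $f$ is a read-$k$ model with $m$ trees and $d=\lceil\gamma m\log_2(k+1)\rceil$, then there are at most $(n+1)^{O(m\log(k+1))}$ $d$-seeds, and they can be computed in time $|f|^{O(m\log(k+1))}$.*

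The proof associates with each seed a probability distribution over counterpaths. A random counterpath is likely to conflict with any given literal of the border, and unlikely to conflict with any given literal of the seed. We view the paths as voters who rank the border literals by depth. A theorem from social choice [Jiang *et al.*, 2020] then provides a committee of $O(m)$ literals whose edges indicate where the paths can be cut without losing this separation. Since $f$ is read-$k$, few distinct tuples remain after cutting, and the seed has a short description.

Propositions 2 and 3, with $r=s=d$, give the main result.

**Theorem 1.** *Let $f$ be a read-$k$ model with $m$ trees and let $\Sigma$ be a reduced Krom theory, for instance $\Sigma^f$. The mCPI-Xps for any feasible instance can be enumerated within time $(N|f|)^{O(m\log(k+1))}$.*

With more seeds, the dependence on $N$ becomes independent of $k$.

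**Theorem 2.** *Under the same assumptions, the mCPI-Xps can be enumerated within time $N^{m+1}|f|^{O(k^2m)}$.*

For a single decision tree, two parents thus always suffice. If the tree is read-1, the seeds of Theorem 2 are just the terms $L\setminus{\downarrow}V(\rho)$, where $\rho$ is the path from the root to a node, and $(2,2)$-crossovers are enough.

The scheme of Algorithm 1 adapts to partial orders the algorithms of [Khachiyan *et al.*, 2007] for conformal hypergraphs and of [Mary, 2024] for hypergraphs of bounded VC-dimension. When $\Sigma$ is empty, the members of $\mathcal C$ are the minimal transversals of $\mathcal H$. In that case Theorem 1 follows from Mary's algorithm and the VC-dimension bound in Step 1 of our proof of Proposition 3, because Sauer's lemma counts the seeds.

When conditions are linked, as the thresholds of an attribute are, that counting argument is no longer available. Obstructions say nothing about the literals lying strictly below the border. Seeds therefore behave like partial concepts, for which Sauer's lemma fails [Alon *et al.*, 2021]. Proposition 3 overcomes this difficulty. Algorithms for generic monomial ideals [Bayer and Taylor, 2009] do not apply either. They rely on the absence of ties between generators, whereas even in a read-1 tree a threshold is shared by all the leaves below its edge.

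Part of the argument makes no use of trees. At the price of a larger exponent, it extends Mary's theorem from hypergraphs to distributive lattices given by their posets.

**Proposition 4.** *Let $(L,\preceq)$ be any poset with $n\ge1$ elements, and let $\mathcal H$ be a nonempty family of subsets of $L$ of VC-dimension at most $v$, where $v\ge1$. The minimal upward-closed sets meeting every member of $\mathcal H$ can be enumerated within time $N^{O(v)}(n+|\mathcal H|)^{O(2^v)}$.*

## 4 Limits

We now examine the assumptions of Theorem 1. An *attribute-level explanation* is an inclusion-minimal set of primitive attributes whose values in $\boldsymbol x$ force the class. A *decision diagram* is defined like a decision tree, except that a node may have several parents.

**Proposition 5.** *Take $\Sigma=\Sigma^f$. Statements 1–3 hold under ETH, and statement 4 holds unless $\mathsf P=\mathsf{NP}$.*

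1. *The attribute-level explanations given a read-1 decision tree cannot be enumerated in output-polynomial time.*
2. *The mCPI-Xps given a decision tree with unrestricted $k$ cannot be enumerated in output-polynomial time.*
3. *For no computable $g$ can one CPI-Xp given a read-1 boosted tree with $m$ trees be computed in time $g(m)|f|^{o(m)}$.*
4. *The mCPI-Xps given a read-1 decision diagram cannot be enumerated in output-polynomial time.*

Statement 1 and Theorem 1 together answer our question. Under ETH, on the same read-1 trees, CPI-Xps can be listed in incremental polynomial time while attribute-level explanations cannot. Statement 3 shows that the linear dependence of the exponent on $m$ is optimal under ETH.

These lower bounds are adaptations of known constructions. Statement 2 combines [de Colnet and Marquis, 2022] with [Kobayashi *et al.*, 2026]. Statement 3 is a read-1 form of the parameterized hardness results for ensembles [Ordyniak *et al.*, 2024]. Statement 4 uses the reduction technique of [Lawler *et al.*, 1980].

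## 5 Conclusion

We have shown that, for a bounded number of trees and a reduced Krom theory, CPI-Xps can be enumerated in incremental polynomial time provided that each condition labels a bounded number of nodes. Attributes may be repeated freely.

The results are theoretical. We have not implemented the algorithm, the constant in the exponent of Theorem 1 is large, and the bounds are of no use for forests with hundreds of trees. The variant of Theorem 2 for a single tree is the natural candidate for experiments. We leave open whether polynomial delay is possible for a read-1 tree, and whether a running time $g(k)(N|f|)^{O(1)}$ is possible for a read-$k$ tree.

## Appendix: Proofs

We use the following published results.

- **Nets** [Haussler and Welzl, 1987]. There is an absolute constant $c_0$ such that, for every family of VC-dimension at most $v$ ($v\ge1$) on a finite set and every probability distribution on that set, some set of at most $c_0v$ points meets every member of probability greater than $1/8$.
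- **Committees** [Jiang *et al.*, 2020, Theorem 1]. Suppose that finitely many voters each have a weak order on sets of candidates, and weakly prefer a set to each of its subsets. For every integer $K\ge1$, there is a set $C$ of at most $K$ candidates such that, for every candidate $a$, the fraction of voters who strictly prefer $\{a\}$ to $C$ is less than $32/K$.
- **Piercing** [Kaiser, 1997]. Consider a finite family of nonempty sets, each a union of at most $k$ closed real intervals. If no $m+1$ of them are pairwise disjoint, then some set of at most $(k^2-k+1)m$ points meets them all.

### Proof of Proposition 1

For a closed term $t$ and a model $\boldsymbol y$ of $\Sigma$, let $\boldsymbol y[t]$ be obtained from $\boldsymbol y$ by making the literals of $t$ true. We claim that $\boldsymbol y[t]$ is a model of $\Sigma$. Suppose that it falsifies a clause $a\vee b$ of $\Sigma$. Since $\boldsymbol y$ satisfies this clause, one of its literals, say $a$, has been changed, so $\neg a\in t$. As $\boldsymbol x$ satisfies both $\neg a$ and the clause, we have $b\in L$ and $\neg a\preceq b$. Hence $b\in t$, a contradiction.

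Next, for $t,t'\subseteq L$,
$$t\models_\Sigma t'\iff{\uparrow}t'\subseteq{\uparrow}t.\tag{1}$$
The implication from right to left holds because every term is equivalent to its closure modulo $\Sigma$. For the converse, let $\ell\in{\uparrow}t'\setminus{\uparrow}t$. Since $\Sigma$ is reduced, $\Sigma\wedge\neg\ell$ has a model $\boldsymbol y$. Then $\boldsymbol y[{\uparrow}t]$ is a model of $\Sigma\wedge t$ that falsifies $\ell$, and hence falsifies $t'$.

Let $t$ be closed. If a model of $\Sigma\wedge t$ has a class other than $f(\boldsymbol x)$, it follows a counterpath whose conflict set is disjoint from $t$. Conversely, let $\pi$ be a counterpath with $V(\pi)\cap t=\emptyset$, and let $\boldsymbol y$ be a model of $\Sigma$ that follows $\pi$. Then $\boldsymbol y[t]$ still follows $\pi$, so $t$ is not an explanation.

By (1), the CPI-Xps are the terms whose closure is in $\mathcal C$. Two CPI-Xps related by inclusion therefore have the same closure. The terms with closure $u$ are the subsets of $u$ that contain all its $\preceq$-minimal elements, which gives the last claim. ∎

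### Proof of Proposition 2

We first check that **gen** returns a member of $\mathcal C$. Let $t'\subsetneq t$ be closed explanations, and let $\ell$ be $\preceq$-minimal in $t\setminus t'$. A literal of $t$ strictly below $\ell$ would belong to $t'$, which would force $\ell\in t'$. So there is no such literal, and $t\setminus\{\ell\}$ is closed. It contains $t'$, so it is an explanation. Thus **gen** cannot stop at $t$.

Consequently, the algorithm outputs distinct mCPI-Xps and terminates. At termination, every seed and every crossover of the final set $G$ has been examined. Suppose that $G\ne\mathcal C$. It suffices to find a seed or crossover $c$ that is a closed explanation and contains no member of $G$. Indeed, $\mathbf{gen}(c)\subseteq c$ would then lie outside $G$, which is a contradiction.

Any member of $\mathcal C\setminus G$ is a closed explanation containing no member of $G$. Let $t$ be an inclusion-*maximal* term with these properties. If $t\in\mathcal S$, take $c=t$.

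Otherwise, $t$ has an obstruction $(I,J)$ with $I=\{\ell_1,\dots,\ell_q\}$, $q\le r$ and $|J|\le s$. Each $t\cup\{\ell_i\}$ is a closed explanation, so by maximality it contains some $t_i\in G$. Since $t_i\not\subseteq t$, we have $\ell_i\in t_i$. Put
$$u=t_1\cup\dots\cup t_q\cup{\uparrow}J,\qquad c=u\setminus I.$$
Then $c$ is an $(r,s)$-crossover. Since $u\subseteq t\cup I$ and $I\cap t=\emptyset$, we have $c=u\cap t$. Hence $c$ is closed and contains no member of $G$. Moreover, $J\subseteq c$ and $t_i\setminus\{\ell_i\}\subseteq c$ for every $i$.

Let $h\in\mathcal H$. If $h$ meets $J$, it meets $c$. If not, then $\ell_i\notin h$ for some $i$, because $(I,J)$ is an obstruction. As $h$ meets $t_i$, it meets $t_i\setminus\{\ell_i\}\subseteq c$. So $c$ is an explanation, as required.

For the running time, we may cap $r$ and $s$ at $n$. While $|G|\le N$, there are at most $(Nn+1)^r(n+1)^s$ ways to specify a crossover. Each is generated once, when its last parent is found. Storing $G$ in a trie, each term is processed in time $|f|^{m+O(1)}$. ∎

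### Two lemmas

These lemmas hold for any poset $(L,\preceq)$ and any family $\mathcal H$ of subsets of $L$.

**Lemma 1.** *Suppose that $\mathcal H$ has VC-dimension at most $v$, where $v\ge1$, and that $(Z,O)$ has no obstruction of size at most $c_0v$. Then there is a rational probability distribution $\mu$ on $\mathcal H$ such that*
$$\Pr_{h\sim\mu}[\ell\in h]\ge\tfrac78\quad(\ell\in Z),\qquad \Pr_{h\sim\mu}[\ell\in h]\le\tfrac18\quad(\ell\in O).$$

*Proof.* Since $(\emptyset,\emptyset)$ is not an obstruction, $\mathcal H$ is nonempty. We may assume that $Z\cup O\neq\emptyset$. For $h\in\mathcal H$, let $R_h=(Z\setminus h)\cup(O\cap h)$. A subset $W$ of $Z\cup O$ meets every $R_h$ exactly when $(W\cap Z,W\cap O)$ is an obstruction. The sets $R_h$ are obtained from the sets $h\cap(Z\cup O)$ by symmetric difference with the fixed set $Z$. So they form a family of VC-dimension at most $v$.

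Consider the zero-sum game in which one player picks $h$, the other picks $\ell\in Z\cup O$, and the second player gains 1 if $\ell\in R_h$ and 0 otherwise. If its value exceeded $1/8$, some distribution on $Z\cup O$ would give every $R_h$ probability greater than $1/8$. The net theorem would then give an obstruction of size at most $c_0v$. So the value is at most $1/8$, and a rational optimal strategy of the first player is the required $\mu$. ∎

A set $F\subseteq L$ *separates* $(Z,O)$ if $Z\subseteq F$ and $F\cap O=\emptyset$. A family is *$d$-separating* if every pair with no obstruction of size at most $d$ is separated by one of its members.

**Lemma 2.** *If there exists a $d$-separating family with $\sigma\ge1$ members, then there are at most $\sigma$ $d$-seeds. They can be computed, without knowing the family, in time $\sigma(|\mathcal H|+1)(n+1)^{d+O(1)}$.*

*Proof.* Number the elements of $L$ so that each $U_i=\{\ell_1,\dots,\ell_i\}$ is closed. Let $\mathcal S_i$ be the set of closed terms $t\subseteq U_i$ such that $(\max(U_i\setminus t),t)$ has no obstruction of size at most $d$. Then $\mathcal S_n$ is the set of $d$-seeds.

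If $t\in\mathcal S_i$ and $F$ separates this pair, then
$$U_i\setminus t=U_i\cap{\downarrow}(F\cap U_i).$$
The left side is included in the right side because $F$ contains its maximal elements. The reverse inclusion holds because $F$ is disjoint from the closed set $t$. Thus $F$ determines $t$, and $|\mathcal S_i|\le\sigma$.

Since $U_{i-1}$ is closed, every maximal element of $U_{i-1}\setminus t$ is maximal in $U_i\setminus t$. Hence $t\in\mathcal S_i$ implies $t\cap U_{i-1}\in\mathcal S_{i-1}$. We can therefore obtain $\mathcal S_i$ by testing $t'$ and $t'\cup\{\ell_i\}$ for each $t'\in\mathcal S_{i-1}$. Each test compares at most $(n+1)^d$ pairs $(I,J)$ with $\mathcal H$. ∎

### Proof of Proposition 3

By Lemma 2, it suffices to exhibit a $d$-separating family with $(n+1)^{O(m\log(k+1))}$ members. Recall that there are at most $k$ $\ell$-edges for each $\ell\in L$.

**Step 1: the VC-dimension of $\mathcal H$.** Let $S\subseteq L$, and let $e_j$ be the number of $\ell$-edges with $\ell\in S$ in tree $j$. A path from the root of tree $j$ either contains none of these edges or contains a last one, which determines all the earlier ones. The number of sets $h\cap S$ is therefore at most
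$$\prod_{j=1}^m(1+e_j)\le\Big(1+\frac{k|S|}{m}\Big)^m,$$
by the inequality of arithmetic and geometric means.

If $S$ is shattered, then $w=|S|/m$ satisfies $2^w\le1+kw$. The convex function $2^w-1-kw$ vanishes at $0$. It is positive at $w=2\log_2(k+1)$, because $k+2>2\log_2(k+1)$, and so it stays positive beyond that point. Hence $\mathcal H$ has VC-dimension at most $2m\log_2(k+1)$. We take $\gamma=2c_0$.

Now fix a pair $(Z,O)$ with no obstruction of size at most $d$. Take the distribution $\mu$ of Lemma 1 and choose one counterpath for each conflict set. This turns $\mu$ into a distribution on counterpaths $\pi=(\pi_1,\dots,\pi_m)$.

**Step 2: choosing a committee.** The candidates are the literals of $Z$. The voters are the pairs $(\pi,j)$, with weight $\mu(\pi)/m$. The weights are rational, so they can be realised by duplicating voters.

Voter $(\pi,j)$ gives $\ell$ the score $i$ if the first $\ell$-edge on $\pi_j$ is the $i$th edge of that path, and the score $0$ if $\pi_j$ has no $\ell$-edge. The score of a set of candidates is the largest score of its members, or $0$ if it is empty. Voters prefer higher scores.

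The committee theorem with $K=64m$ gives $C\subseteq Z$ with $|C|\le64m$ such that, for every $\ell\in Z$, the voters who strictly prefer $\{\ell\}$ to $C$ have total weight less than $1/(2m)$. If $Z$ is empty, take $C=\emptyset$.

**Step 3: cutting the paths.** Mark every $\ell$-edge with $\ell\in C$. At most $64km$ edges are marked. Cut each $\pi_j$ just after its last marked edge, leaving the empty path if it has none. Call the resulting tuple $\hat\pi$. Clearly $V(\hat\pi)\subseteq V(\pi)$.

Suppose that $\ell\in Z$ belongs to $V(\pi)\setminus V(\hat\pi)$. Then, for some $j$, the first $\ell$-edge of $\pi_j$ comes after every marked edge of $\pi_j$. So voter $(\pi,j)$ strictly prefers $\{\ell\}$ to $C$. By a union bound over $j$, this event has probability less than $m\cdot\frac1{2m}=\frac12$. Consequently,
$$\Pr[\ell\in V(\hat\pi)]\ge\tfrac38\quad(\ell\in Z),\qquad \Pr[\ell\in V(\hat\pi)]\le\tfrac18\quad(\ell\in O).$$

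**Step 4: sampling and counting.** Draw $p=\lfloor32\ln n\rfloor+1$ independent copies of $\hat\pi$. Let $F$ consist of the literals that occur in more than $p/4$ of their conflict sets. By Hoeffding's inequality, a given literal of $Z\cup O$ falls on the wrong side of this threshold with probability at most
$$e^{-2p(1/8)^2}=e^{-p/32}<1/n.$$
So for some outcome, $F$ separates $(Z,O)$.

The set $F$ is determined by $C$ and by $p$ tuples of paths. Each of these paths starts at a root and is either empty or ends with a marked edge. There are at most $(n+1)^{64m}$ choices of $C$ as a subset of $L$. If tree $j$ has $q_j$ marked edges, there are at most $\prod_j(1+q_j)\le(1+64k)^m$ choices for each tuple. The sets $F$ described in this way therefore form a $d$-separating family of size at most
$$(n+1)^{64m}(1+64k)^{mp}\le(n+1)^{64m}\,(1+64k)^m\,n^{32m\ln(1+64k)}.$$
This is $(n+1)^{O(m\log(k+1))}$. ∎

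### Proof of Theorem 1

Compute the $d$-seeds by Proposition 3, and run Algorithm 1 with these seeds and $r=s=d$. By Definition 6, the hypothesis of Proposition 2 holds. The bound follows because $d=O(m\log(k+1))$ and $n\le|f|$. ∎

### Proof of Theorem 2

Let $\tau=(k^2-k+1)m$. Let $\mathcal S$ consist of the terms
$$L\setminus{\downarrow}\big(V(\rho_1)\cup\dots\cup V(\rho_q)\big),\qquad0\le q\le\tau,$$
where each $\rho_i$ is a path starting at the root of one of the trees. There are at most $(|f|+1)^\tau$ such terms, and they are closed. We verify the hypothesis of Proposition 2 with $r=m+1$ and $s=k(m+1)$, which gives the stated bound.

Let $t$ be closed. Call a path $\rho$ from a root *free* if $V(\rho)\cap t=\emptyset$. Call an edge free if the path from the root up to and including that edge is free. For $\ell\in\partial t$, let $Y_\ell$ be the set of leaves lying below a free $\ell$-edge. Number the leaves from left to right, one tree after another. Then $Y_\ell$ is a union of at most $k$ intervals of integers.

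*Case 1: some $Y_\ell$ is empty, or some $m+1$ of the sets $Y_\ell$ are pairwise disjoint.* Let $I$ consist of the corresponding literal or the corresponding $m+1$ literals. For each $\ell\in I$ and each $\ell$-edge that is not free, choose a literal of $t$ in the conflict set of the path ending with that edge. Let $J$ be the set of chosen literals, so that $|J|\le k(m+1)$.

Suppose that a counterpath $\pi$ satisfies $I\subseteq V(\pi)$ and $V(\pi)\cap J=\emptyset$. For each $\ell\in I$, it contains an $\ell$-edge, and this edge is free by the choice of $J$. So one of the $m$ leaves of $\pi$ lies in $Y_\ell$. But $m$ leaves can meet neither an empty set nor $m+1$ pairwise disjoint sets. Hence $(I,J)$ is an obstruction.

*Case 2: otherwise.* Replace each interval of integers by the real interval with the same endpoints. This does not change which sets intersect. Apply the piercing theorem and round the resulting points down. We obtain at most $\tau$ leaves that together meet every $Y_\ell$.

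For each of these leaves, let $\rho_i$ be the longest free initial segment of the path leading to it. The union of the sets $V(\rho_i)$ contains $\partial t$ and is disjoint from $t$. Its downward closure is therefore $L\setminus t$, and $t\in\mathcal S$. ∎

### Proof of Proposition 4

The proof of Proposition 2 uses only the poset and $\mathcal H$, and each term is now processed in time polynomial in $n+|\mathcal H|$. Take $d=\lceil c_0v\rceil$. By Lemma 2, it suffices to find a $d$-separating family of size $(|\mathcal H|+1)^{O(2^v)}$. We use the majority argument of [Moran and Yehudayoff, 2016].

Let $(Z,O)$ have no obstruction of size at most $d$, and let $\mu$ be given by Lemma 1. The sets $\{h\in\mathcal H:\ell\in h\}$, for $\ell\in L$, form a family of VC-dimension less than $2^{v+1}$ [Assouad, 1983]. By uniform convergence [Vapnik and Chervonenkis, 1971], there is a multiset of $O(2^v)$ members of $\mathcal H$ in which the frequency of every $\ell$ is within $1/4$ of $\Pr_{h\sim\mu}[\ell\in h]$. The set of elements with frequency above $1/2$ separates $(Z,O)$. There are at most $(|\mathcal H|+1)^{O(2^v)}$ such multisets. ∎

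### Proof of Proposition 5

For statements 1 and 2, let $\mathcal E=\{E_1,\dots,E_p\}$ be a hypergraph with $p\ge1$ nonempty edges. Under ETH, its minimal transversals cannot be enumerated in output-polynomial time [Kobayashi *et al.*, 2026]. In statements 1–3, $\boldsymbol x$ is the all-zero instance.

**1.** Use a numerical attribute $A_u$ for each vertex $u$, and one further attribute $A_0$. The tree tests $A_0>1,\dots,A_0>p$ in turn, stopping at the first failure. If no test succeeds, it returns 1. If exactly $j\ge1$ succeed, it tests $A_u>j$ for each $u\in E_j$, and returns 0 exactly when all these tests succeed.

The tree is read-1. A set of attributes forces class 1 if and only if it contains $A_0$ or meets every edge. The attribute-level explanations are thus $\{A_0\}$ and the minimal transversals of $\mathcal E$.

**2.** Use one Boolean attribute per vertex. Take the trie of the characteristic vectors of the edges, returning 0 on these vectors and 1 elsewhere. Then $\Sigma^f$ is empty and $\mathcal H=\mathcal E$, so the mCPI-Xps are the minimal transversals.

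**3.** Let a graph have vertices $1,\dots,q$, partitioned into classes $W_1,\dots,W_m$. Under ETH, no algorithm decides in time $g(m)q^{o(m)}$ whether there is an independent set with one vertex in each class [Cygan *et al.*, 2015, Chapter 14].

Use a numerical attribute $A_v$ for each vertex. Tree $j$ tests $A_v>q$ for the vertices $v\in W_j$ in turn, and selects the first one that succeeds. It then tests $A_u>v$ for each neighbour $u$ of the selected vertex $v$. It returns 0 if a vertex was selected and all the neighbour tests fail, and 1 otherwise. The class is 1 when the sum of the returned values is positive. Each condition is used once, because a graph has no loops and we may use the threshold $q+\frac12$ in the selection tests.

If all trees return 0, the selected vertices are independent. Conversely, given an independent set with one vertex per class, set its attributes to $q+1$ and all others to 0. Then all trees return 0. Thus the empty term is an explanation exactly when there is no such independent set. In that case it is the only CPI-Xp, so computing one CPI-Xp decides the problem.

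**4.** Let $\varphi=C_1\wedge\dots\wedge C_p$ be a CNF formula with $p\ge1$ nonempty clauses over the variables $u_1,\dots,u_q$. Use a numerical attribute $A_\lambda$ for each literal $\lambda$, and let
$$f=\bigvee_{i=1}^q\big((A_{u_i}>0)\wedge(A_{\neg u_i}>0)\big)\ \vee\ \bigwedge_{j=1}^p\bigvee_{\lambda\in C_j}(A_\lambda>j).$$
No condition occurs twice, so short-circuit evaluation gives a read-1 decision diagram for $f$. Let every attribute of $\boldsymbol x$ equal $p+1$. Since $f$ is monotone, a closed term is an explanation exactly when $f$ holds after making its conditions true and all others false.

The $q$ terms $\{A_{u_i}>0,\ A_{\neg u_i}>0\}$ belong to $\mathcal C$. If a closed explanation $t$ contains none of them, then $\{\lambda:(A_\lambda>0)\in t\}$ is a consistent set of literals meeting every clause, so $\varphi$ is satisfiable. Conversely, a satisfying assignment gives such an explanation: take all the conditions on the attributes of its true literals.

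Hence there are exactly $q$ mCPI-Xps if and only if $\varphi$ is unsatisfiable. Running an output-polynomial algorithm for the time it is allowed on $q$ outputs would decide satisfiability in polynomial time. ∎
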